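# SPURIOUS LINES AMONG SCATTERED POINTS: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Hall, Tajvidi and Malin (2006) look for lines in a planar point pattern by comparing the count in a thin strip with the counts on either side of it. Their main theorem concerns a Poisson process with smooth, positive intensity $\ell f$, scanned by strips that shrink at a suitable rate. It asserts that the probability of finding a spurious line tends to 0 as $\ell\to\infty$. We show that the theorem is false as stated: if the search region has positive area, the probability tends to 1. The assertion becomes true, with no extra hypothesis, when one logarithm in the critical point is replaced by $\log\ell$. We give a short, self-contained proof, with explicit constants, by working with square roots of counts. The same estimates establish the original assertion for strip widths outside an intermediate band. In the authors' homogeneous model, and for strips whose expected count is at least of order $\log \ell$, the amended test locates a line using the smallest possible order of added points.

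KEYWORDS. Bracketing, false positive, Poisson process, scan statistic, square-root transformation, teststrip.

SHORT TITLE. Spurious lines of points.

## 1. INTRODUCTION

Suppose a few points in a random planar scatter have been placed close to a line segment, and we wish to find them. Hall, Tajvidi and Malin (2006), referred to below as HTM, met this problem in earthquake data. They move a narrow rectangle over the plane, at all orientations, and report a line wherever it holds many more points than its two flanks predict. Their main result, Theorem 4.1, states that in a purely Poisson pattern this continuum of tests is unlikely to report anything. (Statements and numbering are taken from the manuscript version of their paper.)

Our aim is a simple proof of that result. It cannot be proved exactly as stated, because it is false. When the predicted count is $t$, the test tolerates an excess of $u(t\log t)^{1/2}$, where $u$ is fixed. The chance of a larger excess is a power of $1/t$, whereas the number of disjoint strips is a power of the overall intensity $\ell$. Strips with $t$ near $(\log\ell)^2$ therefore produce false lines. Theorem 3.2 makes this precise.

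The remedy is to tolerate an excess of $u(t\log\ell)^{1/2}$. With that one change, Theorem 3.1 gives HTM's conclusion for all the intensities and teststrips that they allow. For the unchanged test, Theorem 3.2 gives their conclusion outside a band of strip widths, and shows that such a band must be excluded.

The proof of Theorem 3.1, which is wholly contained in section 4.1, is simpler than HTM's argument in three respects. First, the square root of a Poisson count obeys a tail bound that does not involve the mean and takes one line to derive. Stirling's formula and the separate treatment of small means are not needed. Secondly, each rectangle is trapped between two grid rectangles, so the points near its perimeter need no probability estimate of their own. Thirdly, the resulting inequality covers the central strip and its flanks alike, so the intensity estimator needs no large-deviation analysis. Probability is thus used only once, and HTM's lower bound on the size of the teststrips becomes unnecessary.

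The ingredients are classical. From HTM we retain the union bound over a polynomially large grid, and the observation that the gradient of the intensity cancels between the flanks. The square root is the usual variance-stabilising transformation for counts (Anscombe, 1948). Our tail bound is the Poisson form of an inequality of Okamoto (1959), obtained by the method of Chernoff (1952). Trapping sets between members of a finite family is the bracketing device of empirical process theory; see DeHardt (1971). The uniform inequality that results is a Poisson counterpart of the Vapnik–Chervonenkis relative deviation bounds (Anthony and Shawe-Taylor, 1993; Portier, 2026). Those rest on symmetrisation and shatter coefficients, neither of which is needed here. Our optimality argument uses the standard second-moment method (see Ingster and Suslina, 2003).

In the literature on scan statistics, the closest work in method is that of Rivera and Walther (2013). For a Poisson process on the line, they combine a sub-Gaussian bound for the square root of a log-likelihood ratio with a union bound over approximating intervals. The logarithmic price of scanning is well known; see Arias-Castro *et al.* (2005) and Walther (2010). Arias-Castro *et al.* (2006) use strip counts to detect curves in uniform clutter. Lezama *et al.* (2015) estimate density from the two sides of a strip, and bound the expected number of false alarms of a different alignment detector. We know of no earlier correction of HTM's theorem.

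## 2. METHODOLOGY

We keep HTM's notation. A teststrip $\mathcal S=\mathcal S(a,b,c,x,\theta)$ is an $a\times b$ rectangle with centre $x$ and orientation $\theta$. It is cut lengthwise into a central $c\times b$ rectangle $\mathcal A$, the axial substrip, and two flanking $\frac12(a-c)\times b$ substrips $\mathcal B_1$ and $\mathcal B_2$. Write $\|\mathcal R\|$ for the area of a region $\mathcal R$, and $N(\mathcal R)$ for the number of points in it. The background intensity is estimated by $\hat\lambda=\max_j N(\mathcal B_j)/\|\mathcal B_j\|$, so the predicted count in $\mathcal A$ is
$$
T=\hat\lambda\,\|\mathcal A\|=r\max\{N(\mathcal B_1),N(\mathcal B_2)\},\qquad\text{where}\quad r=\frac{2c}{a-c}.
$$

Let $\ell$ be the intensity parameter of the model in section 3. Put $L=\log\ell$ and $\log_*t=\log\max(t,e)$. Given constants $u,w>0$, HTM's test, which we call the *original rule*, rejects at $\mathcal S$ (that is, reports a line there) if
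$$
N(\mathcal A)\ge\max\big\{T+u\sqrt{T\log_*T},\;wL\big\}.\tag{2.1}
$$
The *amended rule* rejects at $\mathcal S$ if
$$
N(\mathcal A)\ge\max\big\{T+u\sqrt{TL},\;wL\big\}.\tag{2.2}
$$

## 3. THEORETICAL PROPERTIES

The asymptotic model is that of HTM. We let $\ell\to\infty$ and assume that
$$
\begin{gathered}
\text{the points form a Poisson process on }\mathbb R^2\text{ with intensity }\ell f,\\
\text{where }f>0\text{ is fixed and has two bounded derivatives.}
\end{gathered}\tag{3.1}
$$
Fix a bounded measurable set $\mathcal D$, and constants $0<\gamma<\alpha_1\le\alpha_2$ and $0<\beta_1\le\beta_2$. Given $h=h(\ell)>0$, call a teststrip *admissible* if
$$
x\in\mathcal D,\quad\theta\in[0,\pi),\quad a\in[\alpha_1h,\alpha_2h],\quad b\in[\beta_1h,\beta_2h],\quad c\in[0,\gamma h].
$$
Every admissible teststrip has $r\le\rho$, where $\rho=2\gamma/(\alpha_1-\gamma)$. Put $C=4+3\sqrt\rho$.

Our main result is that the amended rule rarely reports a spurious line.

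**Theorem 3.1.** *Assume (3.1), and that $h=O(\ell^{-1/6})$. If $u\ge3C$ and $w\ge4C^2$, then the probability that the amended rule rejects at some admissible teststrip is $O(\ell^{-1})$.*

The bounds on $u$ and $w$ do not depend on $f$ or $\mathcal D$. Nor need $\ell$ be known. If $\|\mathcal D\|>0$, then $\hat L=\log_*\{N(\mathcal D)/\|\mathcal D\|\}$ satisfies $\hat L/L\to1$ in probability. Hence, for $u>3C$ and $w>4C^2$, the probability of a rejection still tends to 0 when $\hat L$ replaces $L$ in (2.2).

HTM's Theorem 4.1 asserts that the corresponding probability for the original rule tends to 0, provided the fixed constants $u$ and $w$ are large enough. It assumes (3.1) and the stronger condition
$$
h=O\big(\ell^{-(1/6)-\epsilon}\big)\quad\text{and}\quad\ell^{1-\epsilon}h^2\to\infty,\quad\text{for some }\epsilon>0.\tag{3.2}
$$
The next theorem shows how much of that assertion is true. Put $\mu=\ell ch$, which is the order of the expected count in $\mathcal A$.

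**Theorem 3.2.** *Assume (3.1) and (3.2).*

*(i) Let $K\ge1$. If $u$ and $w$ are sufficiently large, then the probability that the original rule rejects at some admissible teststrip with $\mu\notin[KL,\ell^{1/K}]$ is $O(\ell^{-1})$.*

*(ii) Let $u,w>0$, and suppose $\|\mathcal D\|>0$. If $K$ is sufficiently large, and $c=c(\ell)$ is such that $\mu\in[KL,\ell^{1/K}]$ for all large $\ell$, then the probability that the original rule rejects at some admissible teststrip of axial width $c$ tends to 1.*

The width $c=L^2/(\ell h)$ meets the condition in (ii) for every $K$. Therefore HTM's Theorem 4.1 fails, for all fixed $u$ and $w$, whenever $\mathcal D$ has positive area. The error lies in their formula (5.4), which is contradicted by (4.5) below when the Poisson mean is $L^2$.

This failure concerns the limit with $u$ held fixed, and says nothing against HTM's numerical calibration of $u$ for a given dataset. Indeed, the end of section 4.1 shows that Theorem 3.1 holds for the original rule if $u$ is allowed to grow, with $u\ge3C(L/\log L)^{1/2}$.

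The remaining two results show that the amendment does not give up too much power.

**Theorem 3.3.** *Assume (3.1), and that $h=O(\ell^{-1/6})$. Fix $u,w>0$. There is a constant $C_1$ such that, with probability $1-O(\ell^{-1})$, the following holds for every admissible $\mathcal S$. If*
$$
n\ge C_1\big(\sqrt{\mu L}+L+\mu h\big)
$$
*points are added to $\mathcal A$, in any positions, then the amended rule rejects at $\mathcal S$. If $f$ is constant, the term $\mu h$ may be omitted.*

For optimality we use the setting of HTM's Theorem 4.3. Take $f\equiv1$, and divide the unit square into $M=h^{-2}$ square teststrips, each with axial width $c\in(0,\gamma h]$, where $\gamma<1$. Each axial substrip then has expected count $\mu$. To *contaminate* a substrip is to add $n$ independent, uniformly distributed points to it. This is the model that yields HTM's likelihood ratio.

**Theorem 3.4.** *In this setting, suppose one axial substrip, chosen uniformly at random, is contaminated. No algorithm identifies it with probability greater than $h\exp\{n^2/(2\mu)\}$.*

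If $h=O(\ell^{-1/6})$, success with probability tending to 1 therefore requires
$$
n^2/\mu\ge\tfrac13L-O(1).\tag{3.3}
$$
Hence $\sqrt\mu/n\to0$, and also $L=O(n)$ if $L=O(\mu)$. These are the conclusions of the converse half of HTM's Theorem 4.3. The direct half of that theorem cannot hold, since it allows $\mu=L^2$ and $n\sim L^{5/4}$, contrary to (3.3).

Since the squares do not overlap, Theorems 3.1 and 3.3 show that the amended rule classifies all of them correctly, with probability tending to 1, once $n\ge C_1(\sqrt{\mu L}+L)$. Thus in this setting, when $h=O(\ell^{-1/6})$ and $L=O(\mu)$, it attains the optimal order $n\asymp\sqrt{\mu L}$.

## 4. TECHNICAL ARGUMENTS

Put $\Lambda(\mathcal R)=\ell\int_{\mathcal R}f$. In sections 4.1–4.3, $\ell$ is sufficiently large, and all $O$-terms are deterministic and uniform in the rectangles concerned. Being continuous and positive, $f$ is bounded away from zero and infinity on bounded sets.

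*4.1. Proof of Theorem 3.1.*

*Step 1: one count.* Let $X$ be Poisson with mean $\sigma^2$, where $\sigma>0$. For $y>0$, the inequality $\log z\le z-1$ gives
$$
E\big\{(y/\sigma)^{X-y^2}\big\}=\exp\{\sigma y-\sigma^2+y^2\log(\sigma/y)\}\le\exp\{-(y-\sigma)^2\}.
$$
The variable on the left is at least 1 when $\sqrt X\ge y\ge\sigma$, and also when $\sqrt X\le y\le\sigma$. Markov's inequality with $y=\sigma\pm s$ therefore yields, for $s>0$,
$$
P\big(|\sqrt X-\sigma|>s\big)\le2e^{-s^2}.\tag{4.1}
$$
(The lower tail is empty if $s\ge\sigma$, and (4.1) is trivial if $\sigma=0$.)

*Step 2: all rectangles.* Let $\mathcal R$ be a rectangle of diameter at most 1, centred within distance 1 of $\mathcal D$. All substrips of admissible teststrips are of this kind. Round the angle of $\mathcal R$, and the two coordinates of its centre, to the nearest multiples of $1/\ell$. This moves each point of $\mathcal R$ by at most $(2^{-1/2}+\frac14)/\ell<1/\ell$. Now push the sides inwards, or outwards, by between $1/\ell$ and $2/\ell$, so that both half-side lengths become multiples of $1/\ell$. We obtain grid rectangles
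$$
\mathcal R^-\subseteq\mathcal R\subseteq\mathcal R^+,
$$
where $\mathcal R^-$ is taken to be empty if opposite sides cross. Since $\|\mathcal R^+\setminus\mathcal R^-\|=O(1/\ell)$, we have $\Lambda(\mathcal R^+\setminus\mathcal R^-)=O(1)$, and so $\sqrt{\Lambda(\mathcal R^\pm)}=\sqrt{\Lambda(\mathcal R)}+O(1)$.

Each grid rectangle is specified by five bounded multiples of $1/\ell$, so there are $O(\ell^5)$ of them. By (4.1), the event $\mathcal E$ that all of them satisfy $|\sqrt N-\sqrt\Lambda|\le\sqrt{6L}$ has probability $1-O(\ell^{-1})$. Since $N(\mathcal R^-)\le N(\mathcal R)\le N(\mathcal R^+)$, on $\mathcal E$ we have, for every $\mathcal R$,
$$
\big|\sqrt{N(\mathcal R)}-\sqrt{\Lambda(\mathcal R)}\big|\le\sqrt{6L}+O(1)\le3\sqrt L.\tag{4.2}
$$

*Step 3: the test.* Take an admissible teststrip, labelled so that $\Lambda(\mathcal B_1)\ge\Lambda(\mathcal B_2)$. Both $\mathcal A$ and $\mathcal B_1\cup\mathcal B_2$ are symmetric about $x$, so by Taylor's theorem the average of $f$ over each is $f(x)+O(h^2)$. Hence $\Lambda(\mathcal A)\le\{1+O(h^2)\}\,r\Lambda(\mathcal B_1)$. Since $h^2\sqrt{r\Lambda(\mathcal B_1)}=O(\ell^{1/2}h^3)=O(1)$, it follows that
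$$
\sqrt{\Lambda(\mathcal A)}\le\sqrt{r\Lambda(\mathcal B_1)}+O(1).
$$
Applying (4.2) to $\mathcal A$ and $\mathcal B_1$, we find that on $\mathcal E$,
$$
\sqrt{N(\mathcal A)}\le\sqrt{rN(\mathcal B_1)}+3(1+\sqrt r)\sqrt L+O(1)<\sqrt T+C\sqrt L.\tag{4.3}
$$
If $T\le C^2L$, squaring (4.3) gives $N(\mathcal A)<4C^2L\le wL$. If $T>C^2L$, it gives $N(\mathcal A)<T+3C\sqrt{TL}\le T+u\sqrt{TL}$. So on $\mathcal E$ the amended rule rejects nowhere. ∎

In the second case $\log_*T\ge\log L$, which justifies the remark in section 3 about letting $u$ grow.

*4.2. Proof of Theorem 3.2.* Write $m=\Lambda(\mathcal A)$. There is a constant $C_2$ such that $\mu/C_2\le m\le C_2\mu$ for all admissible teststrips.

(i) Suppose $\mathcal E$ occurs. If $\mu<KL$, then (4.2) gives $N(\mathcal A)\le(\sqrt{C_2K}+3)^2L$, which is less than $wL$ for large $w$. If $\mu>\ell^{1/K}$, then (4.2) and (4.3) give $\sqrt T>\sqrt m-(3+C)\sqrt L$, so $\log_*T\ge L/(2K)$. The critical point in (2.1) is then at least that in (2.2) with $u/\sqrt{2K}$ in place of $u$. By section 4.1 it is not reached if $u\ge3C\sqrt{2K}$ and $w\ge4C^2$.

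(ii) Since $f$ varies by $O(h)$ over a teststrip, $r\Lambda(\mathcal B_j)=m\{1+O(h)\}$ for $j=1,2$. By (4.2), on $\mathcal E$ every admissible teststrip therefore satisfies
$$
\sqrt T\le\sqrt m\,\{1+O(h)\}+3\sqrt{rL}.\tag{4.4}
$$

Take $K>\max(6,\;2/\epsilon,\;C_2w,\;16u^2+4)$, and let $c$ be as in the theorem. Then $c/h=\mu/(\ell h^2)\le\mu\ell^{-\epsilon}\to0$. So this width is admissible, and $r=O(m\ell^{-\epsilon})$. Moreover, $wL\le m\le C_2\ell^{1/K}$. By (4.4), on $\mathcal E$,
$$
T\le m\big\{1+O(h+\ell^{-\epsilon/2}\sqrt L)\big\}\le m+1.
$$
The critical point in (2.1) is then at most the nonrandom integer $k=\lceil m+2u\sqrt{m\log m}\,\rceil$. Using $k!\le e\,k^{k+1/2}e^{-k}$ and $\log(k/m)\le(k-m)/m$, we obtain
$$
P\{N(\mathcal A)=k\}\ge\frac{1}{e\sqrt k}\exp\Big\{-\frac{(k-m)^2}{m}\Big\}\ge m^{-4u^2-1}\ge\ell^{-1/4}.\tag{4.5}
$$

Choose a maximal subset of $\mathcal D$ whose points are at least $2(\alpha_2+\beta_2)h$ apart. Discs of that radius about these points cover $\mathcal D$, so their number is at least a constant multiple of $h^{-2}$, and hence at least $\ell^{1/3}$. Centre an admissible teststrip of axial width $c$ at each point. These teststrips are disjoint, so their counts are independent. If $\mathcal E$ occurs and one of them has $N(\mathcal A)$ equal to its own value of $k$, the original rule rejects. The probability of no rejection is thus at most
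$$
(1-\ell^{-1/4})^{\ell^{1/3}}+O(\ell^{-1}),
$$
which tends to 0. ∎

*4.3. Proof of Theorem 3.3.* Suppose $\mathcal E$ occurs for the process before points are added, and again write $m=\Lambda(\mathcal A)$. By (4.2), the count in $\mathcal A$ after the addition is at least $n+m-6\sqrt{mL}$. The added points do not change $T$. Squaring (4.4), whose derivation did not use (3.2), gives
$$
T\le m+O\big(mh+\sqrt{mL}+L\big).
$$
In particular $\sqrt{TL}=O(\sqrt{mL}+L)$, so the critical point in (2.2) is also at most $m+O(mh+\sqrt{mL}+L)$. As $m\le C_2\mu$, the count reaches it if $C_1$ is large enough. When $f$ is constant, the term $O(h)$ in (4.4) is absent, and so is $mh$. ∎

*4.4. Proof of Theorem 3.4.* Let $E_0$ denote expectation in the absence of contamination, let $N_j$ be the count in the $j$th axial substrip, and write $(z)_i=z(z-1)\cdots(z-i+1)$. With or without contamination, the points in a substrip are independent and uniform given their number. The likelihood ratio for contamination of the $j$th substrip is therefore that of its count, $Z_j=(N_j)_n/\mu^n$.

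Now $E_0Z_j^2$ is the mean of $Z_j$ under contamination, which adds $n$ to $N_j$. By Vandermonde's identity and the formula $E_0(N_j)_i=\mu^i$,
$$
E_0Z_j^2=\frac{E_0(N_j+n)_n}{\mu^n}=\sum_{i=0}^n\binom ni\frac{(n)_i}{\mu^i}\le\sum_{i=0}^\infty\frac{n^{2i}}{i!\,\mu^i}=e^{n^2/\mu}.
$$
Let $\phi_j$ be the probability, given the data, that the algorithm names the $j$th substrip and no other. Since $\sum_j\phi_j\le1$, its probability of success is
$$
\frac1M\sum_{j=1}^M E_0(\phi_jZ_j)\le\frac1M\,E_0\max_jZ_j\le\frac1M\Big(\sum_{j=1}^ME_0Z_j^2\Big)^{1/2}\le h\,e^{n^2/(2\mu)},
$$
as required. ∎
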